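\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\B}{{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{List Decodability at Radius Four: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A'(n,d,e)$ be the largest number of words that a binary code of length $n$ and minimum distance at least $d$ can have in a ball of radius $e$, and let $A(n,d,e)$ be its constant-weight counterpart. We prove that $A'(n,4,4)=A(n,4,4)+1$ for every $n\geq 1$ by two elementary operations on codewords. They replace the counting argument and the exhaustive search of Chee, Ge, Ji, Ling and Yin. Together with the published sizes of optimal constant-weight codes, the method gives $A'(n,d,e)$ for all $n$ and $d$ when $e\leq 4$.
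\end{abstract}

\section{Introduction}

A received word that has suffered many errors may be close to several codewords. In \emph{list decoding}, which goes back to Elias \cite{Elias57} and Wozencraft \cite{Wozencraft}, the decoder reports every codeword within a prescribed radius $e$. If all we know about a binary code is its length $n$ and a lower bound $d$ on its minimum distance, then the longest list that can occur has a size that is denoted by $A'(n,d,e)$.

Earlier work on this function includes
\begin{enumerate}[(i)]
\item upper bounds by Elias \cite{Elias91} and by Guruswami and Sudan \cite{GS},
\item clique searches at small lengths by Bent et al.\ \cite{Bent},
\item semidefinite programming bounds by Bachoc et al.\ \cite{Bachoc}, and
\item the evaluation of $A'(n,d,e)$ for $e\leq 4$, with 42 cases left open, by Chee, Ge, Ji, Ling and Yin \cite{CGJLY}.
\end{enumerate}
The main theorem of \cite{CGJLY} states that
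\begin{equation}\label{eq:main}
A'(n,4,4)=J(n,4,4)+1
\end{equation}
for all $n$ outside a list of 21 lengths, where $J(n,4,4)$ is the Johnson bound recalled in Section~\ref{sec:four}. Its proof classifies points by the light codewords through them and estimates the number of codewords on each of six types of pairs of points. It then treats three congruence cases for $n$, and settles $n\in\{6,7,9\}$ by exhaustive search.

We give a proof that needs none of these steps. Flipping one fixed coordinate in the codewords of odd weight makes all weights even. We then remove one codeword of weight two, if there is any, and add it to each of the other codewords of weight two. Apart from a possible zero word, the result is a constant-weight code. This shows that
\begin{equation}\label{eq:identity}
A'(n,4,4)=A(n,4,4)+1\qquad\text{for all $n\geq 1$},
\end{equation}
where $A(n,4,4)$ is the largest size of a code of length $n$, distance at least four and constant weight four. The whole proof of \eqref{eq:identity} consists of Lemma~\ref{lem:parity} and Proposition~\ref{prop:four}, and it relies on no outside result.

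To pass from \eqref{eq:identity} to \eqref{eq:main} we quote the value of $A(n,4,4)$, as is also done in \cite{CGJLY}. The 21 lengths excluded there, which account for 42 cases with $d\in\{3,4\}$, were those for which this value was then unknown. Bao and Ji \cite{BaoJi} have since settled them, so the absence of exceptions here is owed to their constructions. For completeness, we also give short derivations of the other values with $e\leq 4$. Table~\ref{tab:values} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{$A'(n,d,e)$ for $n\geq 1$, even $d$ and $1\leq e\leq 4$. For odd $d$, use $A'(n,d,e)=A'(n+1,d+1,e)$. The bracket $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. The numbers $A(n,4,3)$ and $A(n,6,4)$ are given in Theorem~\ref{thm:classical}.}
\label{tab:values}
\medskip
\small
\begin{tabular}{c|c|c|c|c}
\hline
$d$ & $e=1$ & $e=2$ & $e=3$ & $e=4$\\
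\hline\hline
$2$ & \multicolumn{4}{c}{$\sum_{k=0}^{e}\binom{n-1}{k}$}\\
\hline
$4$ & $1$ & $\max\{1,\floor{n/2}\}$ & $A(n,4,3)+[n\in\{1,2,4\}]$ & $J(n,4,4)+1$\\
$6$ & $1$ & $1$ & $\max\{1,\floor{n/3}\}$ & $A(n,6,4)+[n\in\{1,2,3,6\}]$\\
$8$ & $1$ & $1$ & $1$ & $\max\{1,\floor{n/4}\}$\\
$\geq 10$ & $1$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Preliminaries}

Throughout, $n$, $d$ and $e$ are positive integers, and $[n]=\{1,\ldots,n\}$. We identify a binary word of length $n$ with its support, a subset of $[n]$. The \emph{weight} of a word $U$ is then $|U|$, the sum of two words is their symmetric difference, and their \emph{Hamming distance} is
\begin{equation}\label{eq:dist}
\Delta(U,V)=|U|+|V|-2|U\cap V|.
\end{equation}
In particular, words whose weights have the same parity are at even distance.

An $(n,d)$ \emph{code} is a family of subsets of $[n]$, called \emph{codewords}, any two of which are at distance at least $d$. It is an $(n,d,e)$ \emph{bounded-weight code} if all weights are at most $e$, and an $(n,d,e)$ \emph{constant-weight code} if all weights equal $e$. A code of either kind is \emph{optimal} if it has the largest possible size. The size of an optimal constant-weight code is $A(n,d,e)$. We allow the empty code, and put $A(m,d,e)=0$ for every integer $m<e$.

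\section{The Function $A'(n,d,e)$ and Parity}

By definition, $A'(n,d,e)$ is the largest number of words of an $(n,d)$ code that can lie in one ball of radius $e$. Translating the center of the ball to $\emptyset$ shows that it is also the size of an optimal $(n,d,e)$ bounded-weight code.

Our first operation is the classical parity check. The same map is used for unrestricted codes in, for instance, \cite[proof of Proposition~5]{GMS}, and its use inside a ball is implicit in Elias's Proposition~\ref{prop:elias} below. A related step, which sets one coordinate to one in all codewords of weight two, occurs in the evaluation of $A'(n,4,3)$ in \cite{CGJLY}.

\begin{lemma}\label{lem:parity}
If $d$ is even, then there is an optimal $(n,d,e)$ bounded-weight code in which every weight is congruent to $e$ modulo $2$.
\end{lemma}

\begin{proof}
Take an optimal code, and flip the first coordinate of every codeword whose weight is not congruent to $e$. Such a codeword had weight at most $e-1$, so all weights are now at most $e$ and congruent to $e$. Only one coordinate was altered, so all distances are still at least $d-1$. They are now even, and hence at least $d$. In particular, no two codewords have become equal.
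\end{proof}

The rest of this section and Section~\ref{sec:large} serve to fill in Table~\ref{tab:values}. A reader interested only in \eqref{eq:main} can go directly to Section~\ref{sec:four}.

\begin{proposition}[Elias {\cite[Proposition 10(c)]{Elias91}}]\label{prop:elias}
For odd $d$, we have $A'(n,d,e)=A'(n+1,d+1,e)$.
\end{proposition}

\begin{proof}
Given an $(n,d,e)$ bounded-weight code, append a coordinate that makes every weight congruent to $e$ modulo $2$. Weights stay at most $e$, and distances become even, hence at least $d+1$. Conversely, deleting a coordinate raises no weight and lowers each distance by at most one.
\end{proof}

Three ranges of even $d$ are immediate, as noted in \cite{CGJLY}.
\begin{enumerate}[(i)]
\item If $d>2e$, then \eqref{eq:dist} leaves no room for two codewords, so $A'(n,d,e)=1$.
\item If $d=2e$, then by \eqref{eq:dist} a family of two or more words is a code exactly when its members are disjoint $e$-sets. Thus $A'(n,2e,e)=\max\{1,\floor{n/e}\}$.
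\item If $d=2$, then $A'(n,2,e)=\sum_{k=0}^{e}\binom{n-1}{k}$. This is clear for $n=1$. For $n\geq 2$ it follows from Proposition~\ref{prop:elias}, since a whole ball is a code of distance one.
\end{enumerate}

\section{Evaluating $A'(n,2e-2,e)$}\label{sec:large}

In \cite{CGJLY}, $A'(n,2e-2,e)$ is written as a maximum over all possible numbers of codewords of weights $e-1$ and $e-2$. Lemma~\ref{lem:parity} leaves only two terms.

\begin{proposition}\label{prop:two}
For $e\geq 2$,
\[
A'(n,2e-2,e)=\max\{A(n,2e-2,e),\ 1+A(n-e+2,2e-2,e)\}.
\]
\end{proposition}

\begin{proof}
Take an optimal code as in Lemma~\ref{lem:parity}. If all its weights equal $e$, its size is at most the first term. Otherwise it contains a word $P$ with $|P|\leq e-2$. For any other codeword $Q$, equation \eqref{eq:dist} forces $|P|=e-2$, $|Q|=e$ and $P\cap Q=\emptyset$. So the size is at most the second term.

Conversely, every constant-weight code is a bounded-weight code. If $n\geq e-2$, the second term is attained by an $(e-2)$-set together with an optimal constant-weight code on its complement. If $n<e-2$, it is attained by $\{\emptyset\}$.
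\end{proof}

For $e=3$ and $e=4$, the right-hand side is known.

\begin{theorem}[Sch\"onheim \cite{Schonheim}, Spencer \cite{Spencer}, Brouwer \cite{Brouwer79}]\label{thm:classical}
Let $U_e(n)=\floor{\frac{n}{e}\floor{\frac{n-1}{e-1}}}$. Then $A(n,4,3)=U_3(n)-[n\equiv 5\bmod 6]$, and
\[
A(n,6,4)=U_4(n)-
\begin{cases}
3,&\text{if $n=19$,}\\
2,&\text{if $n\in\{8,10,11\}$,}\\
1,&\text{if $n\in\{9,17\}$, or $n\equiv 7,10\bmod 12$ and $n\notin\{10,19\}$,}\\
0,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:two}
For all $n\geq 1$,
\begin{align*}
A'(n,4,3)&=A(n,4,3)+[n\in\{1,2,4\}],\\
A'(n,6,4)&=A(n,6,4)+[n\in\{1,2,3,6\}].
\end{align*}
\end{corollary}

\begin{proof}
Suppose that $e=3$ and $n\geq 13$, or that $e=4$ and $n\geq 20$. Then $r=\floor{(n-1)/(e-1)}\geq 6$, so
\[
U_e(n)-U_e(n-e+2)\geq\floor{(e-2)r/e}\geq 2.
\]
Since $A(n,2e-2,e)\geq U_e(n)-1$ in this range, the first term in Proposition~\ref{prop:two} attains the maximum. For smaller $n$, substitute the values
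\begin{align*}
A(n,4,3)&=0,0,1,1,2,4,7,8,12,13,17,20 && (1\leq n\leq 12),\\
A(n,6,4)&=0,0,0,1,1,1,2,2,3,5,6,9,13,14,15,20,20,22,25 && (1\leq n\leq 19)
\end{align*}
into Proposition~\ref{prop:two}.
\end{proof}

\section{Evaluating $A'(n,4,4)$}\label{sec:four}

The lower bound below comes from adjoining the zero word, as in \cite{Bent,CGJLY}. The upper bound comes from our second operation, which merges codewords of weight two.

\begin{proposition}\label{prop:four}
For all $n\geq 1$, we have $A'(n,4,4)=A(n,4,4)+1$.
\end{proposition}

\begin{proof}
Adjoining $\emptyset$ to an optimal constant-weight code gives $A'(n,4,4)\geq A(n,4,4)+1$.

For the reverse inequality, use Lemma~\ref{lem:parity} to choose an optimal $(n,4,4)$ bounded-weight code $\C$ whose weights lie in $\{0,2,4\}$. If no weight equals two, then $\C\setminus\{\emptyset\}$ is a constant-weight code, and we are done.

Otherwise, let $P_0,P_1,\ldots,P_m$ be the codewords of weight two, and let $\B$ be the family of codewords of weight four. These make up all of $\C$, because $\Delta(\emptyset,P_0)=2$. By \eqref{eq:dist}, the $P_i$ are pairwise disjoint, and each meets every $B\in\B$ in at most one point. Hence the sets
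\[
Q_i=P_0\cup P_i\qquad(1\leq i\leq m)
\]
have four points each, and satisfy
\[
|Q_i\cap Q_j|=|P_0|=2\quad(i\neq j),
\qquad
|Q_i\cap B|\leq 1+1=2\quad(B\in\B).
\]
Two $4$-sets with at most two common points are at distance at least four. Therefore $\B\cup\{Q_1,\ldots,Q_m\}$ is an $(n,4,4)$ constant-weight code of size $|\C|-1$, and $|\C|\leq A(n,4,4)+1$.
\end{proof}

\begin{example}
The optimal $(6,4,4)$ bounded-weight code listed in \cite{CGJLY} has only words of weight three. Writing $123$ for $\{1,2,3\}$, and so on, the two operations act on it as follows:
\[
\{123,\,146,\,245,\,356\}\ \longrightarrow\ \{23,\,46,\,1245,\,1356\}\ \longrightarrow\ \{2346,\,1245,\,1356\}.
\]
\end{example}

It remains to insert the value of $A(n,4,4)$. The Johnson bound is
\[
J(n,4,4)=
\begin{cases}
\floor{\frac n4\floor{\frac{n-1}{3}\floor{\frac{n-2}{2}}}},&\text{if $n\not\equiv 0\bmod 6$,}\\[4pt]
\floor{\frac n4\left(\floor{\frac{n-1}{3}\floor{\frac{n-2}{2}}}-1\right)},&\text{if $n\equiv 0\bmod 6$.}
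\end{cases}
\]

\begin{theorem}[Johnson \cite{Johnson}, Hanani \cite{Hanani}, Brouwer \cite{Brouwer78}, Ji \cite{Ji}, Bao and Ji \cite{BaoJi}]\label{thm:packing}
For all $n\geq 1$, we have $A(n,4,4)=J(n,4,4)$.
\end{theorem}

The upper bound is Johnson's, and the other four papers supply the constructions. The complete statement is Theorem~4.9 in the arXiv version of \cite{BaoJi}. Combining it with Propositions~\ref{prop:four} and~\ref{prop:elias} gives the main theorem of \cite{CGJLY}, with no length excluded.

\begin{theorem}\label{thm:main}
For all $n\geq 1$,
\[
A'(n,4,4)=J(n,4,4)+1\qquad\text{and}\qquad A'(n,3,4)=J(n+1,4,4)+1.
\]
\end{theorem}

Every entry of Table~\ref{tab:values} has now been established.

\section{Conclusion}

Any binary code of distance at least four and weights at most four can be turned into a code of distance at least four and constant weight four, at the cost of at most one word. The transformation works in the same way at every length, and it needs no information about $A(n,4,4)$. With the known constant-weight numbers, this and the parity check give the worst-case list size at every radius $e\leq 4$.

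Our argument concerns the size of optimal codes. It does not recover the additional assertion of \cite{CGJLY} that, at large lengths, no optimal $(n,4,4)$ bounded-weight code has a word of weight two or three. For $e\geq 5$, Propositions~\ref{prop:elias} and~\ref{prop:two} reduce the cases $d\in\{2e-3,2e-2\}$ to constant-weight numbers, which we do not evaluate.

\end{document}
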